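\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\Expec}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\tc}{\tau_{\mathrm{couple}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\bf A Short Proof of the Mixing Time Bounds\\ for Logit Dynamics in the OR Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{logit dynamics} the players of a game revise their strategies one at a time, and a parameter $\beta\geq 0$ determines how strongly they favor higher payoffs. Auletta, Ferraioli, Pasquale, and Persiano~\cite{afpp} bounded the mixing time of this dynamics for the $n$-player \emph{OR game} in three ranges of $\beta$, by path coupling with a different system of edge weights for each range.

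We give a short proof of their theorem that uses no weights. We wait for one update that writes a $1$ in every copy of the chain, and we show by a union bound that, with probability at least $1-16/n$, the copies coincide as soon as all the other players have been selected as well. Hence the mixing time is $\OO(n\log n+e^\beta)$. Together with a known argument of a few lines for large $\beta$, which we include, this implies all three bounds.

As complements, we show that the mixing time for the OR game is $\Theta(n\log n+\min\{e^\beta,2^n\})$, uniformly in $\beta$, and we improve the upper bound of~\cite{afpp} for the \emph{XOR game} from $\OO(n^3e^\beta)$ to $\OO(e^\beta n\log n)$.
\end{abstract}

\section{Introduction}
An equilibrium is a useful prediction for a system of selfish agents only if the agents get there in reasonable time. For agents who sometimes make mistakes, the \emph{logit dynamics} of Blume~\cite{blume} makes this requirement precise. At each step a random player revises her strategy, and she chooses each option with probability proportional to $e^{\beta u}$, where $u$ is the payoff of that option. The result is an ergodic Markov chain. Its stationary distribution serves as the equilibrium, and its \emph{mixing time} measures how long one has to wait for it.

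The OR game is a basic test case. Each of $n$ players chooses a bit, and everybody pays one unit unless all bits are $0$. A player is indifferent whenever somebody else plays $1$, so the dynamics differs from the lazy random walk on the hypercube only along the edges at the all-zero profile. For large $\beta$, this local change is enough to raise the mixing time from order $n\log n$ to exponential in $n$. In this paper we account for its effect by a direct argument.

\smallskip\noindent{\bf Related Works and Our Results.}
The study of the mixing time of logit dynamics was begun by Auletta, Ferraioli, Pasquale, and Persiano~\cite{afpp}, who analyzed several specific games.

\smallskip\noindent{\em The OR game theorem.}
The main technical result of~\cite{afpp} (Theorem~12 in the arXiv version) states that the mixing time for the OR game is
\begin{equation}\label{eq:old}
\begin{array}{ll}
\OO(n^{5/2}2^n) & \text{for every } \beta\geq0;\\[1mm]
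\OO(n\log n) & \text{for } \beta<(1-\varepsilon)\log n, \text{ with } \varepsilon>0 \text{ constant};\\[1mm]
\OO(n^{c+3}\log n) & \text{for } \beta\leq c\log n, \text{ with } c\geq1 \text{ constant}.
\end{array}
\end{equation}
The proof applies path coupling~\cite{bd} to a weighted hypercube. Contraction amounts to a system of $n$ inequalities in the weights, which is solved in three different ways. Verifying these solutions and estimating their growth takes four lemmas, three observations, and two corollaries.

\smallskip\noindent{\em Bounds for classes of games.}
The same authors and Penna~\cite{afppp} later proved general bounds that cover the first and third lines of~(\ref{eq:old}). For games with dominant strategies they bound the mixing time independently of $\beta$. For potential games they bound the relaxation time by a comparison of paths \cite[Lemma~3.3]{afppp}, which gives mixing time $\OO(ne^\beta(n+\beta))$ for both the OR game and the XOR game. This bound is at least quadratic in $n$, and their sharper bound for small $\beta$ needs $\beta=\OO(1/n)$. For the second line of~(\ref{eq:old}) we know of no earlier proof other than the original one.

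\smallskip\noindent{\em Metastability.}
The idea of treating the dynamics as a lazy random walk while it stays away from a few special profiles appears in the work on metastability~\cite{meta,fv}, where it is applied to pure coordination games. To our recollection, the conference version of~\cite{meta} also applies it to the OR game, through estimates for the Ehrenfest urn. That work concerns the transient behavior of the chain. We use the same idea to bound the time to stationarity.

\smallskip\noindent{\em Our work.}
The following bounds hold for all $n\geq2$ and $\beta\geq0$, with absolute constants.
\begin{itemize}
\item The mixing time for the OR game is both $\OO(n\log n+e^\beta)$ and $\OO(2^n n\log n)$ (Theorem~\ref{thm:or}). This implies all of~(\ref{eq:old}). The proof takes about a page, and the only result on mixing times that it uses is the coupling inequality.
\item With a little more work, the same coupling gives the exact order $\Theta(n\log n+\min\{e^\beta,2^n\})$ (Theorem~\ref{thm:tight}).
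\item The mixing time for the XOR game, the other $n$-player game in the main results of~\cite{afpp}, is $\OO(e^\beta n\log n)$ (Theorem~\ref{thm:xor}). The bound proved there is $\OO(n^3e^\beta)$.
\end{itemize}
Our main contribution is the proof of Lemma~\ref{lem:small}, which handles the second and third lines of~(\ref{eq:old}) at once. We keep the coupling of~\cite{afpp}, but we do not measure the distance between two copies. A player who plays $1$ in \emph{every} copy makes all the other players indifferent, so their updates are the same in every copy. These updates create further common $1$s, and it is unlikely that the common $1$s die out before everybody has been selected.

The other ingredients are borrowed. Lemma~\ref{lem:large} is the dominant-strategy argument of~\cite[Section~4]{afppp}, a three-player version of which is already in~\cite{afpp}. The hypercube estimates in Section~\ref{sec:tight} are standard (see~\cite{lpw}). The coupling for the XOR game adapts Aldous's coupling for the walk on the hypercube~\cite{aldous}.

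\paragraph{Organization of the paper.}
Sections~\ref{sec:markov} and~\ref{sec:model} contain the definitions and the coupling. Section~\ref{sec:or} proves~(\ref{eq:old}). The two complements are in Sections~\ref{sec:tight} and~\ref{sec:xor}, and Section~\ref{sec:concl} closes with some questions.

\smallskip\noindent{\em Notation.}
Logarithms are natural and $[n]=\{1,\dots,n\}$. For $\x\in\{0,1\}^n$, the number of entries equal to $1$ is $|\x|$, and $\x_{-i}$ is $\x$ with entry $i$ deleted. The constant vectors are $\zero$ and $\one$, and $\e_i$ has a single $1$, in position $i$.

\section{Markov chains summary and notation}\label{sec:markov}
Let $P$ be the transition matrix of a finite, irreducible, aperiodic Markov chain with stationary distribution $\pi$. We set
$$
d(t)=\max_{x}\max_{A}|P^t(x,A)-\pi(A)|
\qquad\text{and}\qquad
\tm=\min\{t: d(t)\leq1/4\},
$$
where $x$ ranges over states and $A$ over sets of states. The function $d$ is non-increasing.

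\paragraph{Coupling.}
A coupling runs two copies of the chain on one probability space, in such a way that they stay together from their first meeting time $\tc$ onwards.

\begin{theorem}[Coupling {\cite[Corollary~5.3]{lpw}}]\label{thm:coupling}
If every pair of starting states has a coupling with $\Prob{\tc>t}\leq\delta$, then $d(t)\leq\delta$.
\end{theorem}

By Markov's inequality, if $\Expec{\tc}\leq M$ for every pair of starting states, then $\tm\leq\lceil4M\rceil$.

\paragraph{Coupon collecting.}
Suppose that elements of $[n]$ are selected independently and uniformly. Once $k<n$ distinct elements have appeared, the wait for a new one is geometric with mean
\begin{equation}\label{eq:wait}
\frac{n}{n-k}=1+\frac{k}{n-k}\leq k+1 .
\end{equation}
The expected time until all elements have appeared is $C_n=\sum_{k=0}^{n-1}\frac{n}{n-k}\leq n(1+\log n)$.

\section{The model and the problem}\label{sec:model}
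We consider games with $n\geq2$ players, each with strategy set $\{0,1\}$, and utilities $u_i:\{0,1\}^n\to\mathbb{R}$. Fix $\beta\geq0$. In one step of the \emph{logit dynamics} from the profile $\x$, a player $i$ is drawn uniformly from $[n]$ and adopts the strategy $y\in\{0,1\}$ with probability
$$
\sigma_i(y\mid\x)=\frac{e^{\beta u_i(\x_{-i},y)}}{e^{\beta u_i(\x_{-i},0)}+e^{\beta u_i(\x_{-i},1)}} .
$$
These probabilities are positive, so the chain is irreducible and aperiodic. The problem is to bound $\tm$ in terms of $n$ and $\beta$. Throughout we write
$$
p=\frac1{1+e^\beta}\leq\frac12 .
$$

\subsection{Description of the coupling}\label{sec:coupling}
Let $I_1,I_2,\dots$ be uniform in $[n]$ and let $U_1,U_2,\dots$ be uniform in $[0,1]$, all independent. We start one copy of the chain from each profile. At step $t$ every copy selects player $I_t$. In a copy whose current profile is $\x$, she adopts $1$ if $U_t\leq\sigma_{I_t}(1\mid\x)$, and $0$ otherwise. Each copy follows the logit dynamics, and copies that have met stay together.

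The \emph{coin} that player $I_t$ receives at step $t$ is the bit $B_t$ that equals $1$ when $U_t\leq1/2$. The coins are fair, independent of each other, and independent of the sequence of selected players.

\section{The OR game}\label{sec:or}
In the OR game every player has utility $0$ at the profile $\zero$ and utility $-1$ at all other profiles. Thus $\sigma_i(1\mid\x)$ equals $p$ if $\x_{-i}=\zero$, and $1/2$ otherwise. The coupling therefore obeys three rules.
\begin{itemize}
\item[(a)] If $U_t\leq p$, then player $I_t$ adopts $1$ in every copy.
\item[(b)] In any copy in which some other player plays $1$, player $I_t$ adopts her coin $B_t$.
\item[(c)] If $B_t=0$, then player $I_t$ adopts $0$ in every copy.
\end{itemize}

\begin{theorem}[Upper bound on mixing time]\label{thm:or}
For all $n\geq2$ and $\beta\geq0$, the logit dynamics for the OR game satisfies
$$
\tm=\OO(n\log n+e^\beta)\qquad\text{and}\qquad \tm=\OO(2^n n\log n),
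$$
with absolute constants. In particular, the three bounds in~(\ref{eq:old}) hold.
\end{theorem}
\begin{proof}
The second bound is Lemma~\ref{lem:large} below. The first is Lemma~\ref{lem:small} when $n\geq128$, and for $n<128$ Lemma~\ref{lem:large} bounds $\tm$ by an absolute constant.

As for~(\ref{eq:old}), the second bound is $\OO(n^{5/2}2^n)$. The first is $\OO(n\log n)$ when $\beta\leq\log n$, and it is $\OO(n^c\log n)$ when $\beta\leq c\log n$ with $c\geq1$.
\end{proof}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:small}
If $n\geq128$, then $\tm\leq\lceil 8(1+e^\beta+C_n)\rceil$ for every $\beta\geq0$.
\end{lemma}
\begin{proof}
Let $S$ be the first step with $U_S\leq p$. At time $t\geq S$, call the players $I_S,\dots,I_t$ \emph{marked}, and let $T$ be the first time at which all players are marked. Since $S$ is a stopping time, the pairs $(I_t,U_t)$ after step $S$ have their original law and are independent of the past. In particular $\Expec{T}\leq 1+e^\beta+C_n$.

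For $t\geq S$, let $Z_t$ be the profile in which each marked player has the last coin she received and each unmarked player has $0$. Thus $Z_S=\e_{I_S}$. Call step $t+1$ \emph{bad} if $Z_t=\e_{I_{t+1}}$, that is, if $Z_t$ has exactly one $1$ and its owner is selected.

\smallskip\noindent\underline{Without bad steps the copies coalesce.}
We claim that, as long as no bad step has occurred,
\begin{center}
$Z_t\neq\zero$, and every copy agrees with $Z_t$ on the marked players.
\end{center}
At time $S$ this is rule~(a). Suppose that it holds at time $t$ and that step $t+1$ is not bad. Then some player $j\neq I_{t+1}$ has a $1$ in $Z_t$. She keeps it, so $Z_{t+1}\neq\zero$. She is also marked, so she plays $1$ in every copy. By rule~(b), player $I_{t+1}$ adopts $B_{t+1}$ in every copy, and this is her entry in $Z_{t+1}$. The claim follows. Hence, if no bad step occurs up to time $T$, all copies equal $Z_T$ at that time.

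\smallskip\noindent\underline{Bad steps are unlikely.}
Fix $s\geq0$ and put $t=S+s$. Condition on $I_S,\dots,I_t$, and let $k$ be the number of marked players. The entries of $Z_t$ at the $k-1$ marked players other than $I_S$ are independent fair bits. At most one of them is $1$ with probability $k2^{1-k}$, which therefore bounds the probability that $|Z_t|=1$. As $I_{t+1}$ is uniform and independent of the past, step $t+1$ is bad with conditional probability at most $k2^{1-k}/n$.

By~(\ref{eq:wait}), for each $k<n$ the expected number of times at which exactly $k$ players are marked is at most $k+1$. So the expected number of bad steps up to time $T$ is at most
$$
\frac1n\sum_{k\geq1}(k+1)\,k\,2^{1-k}=\frac{16}{n},
$$
by the identity $\sum_{k\geq1}(k+1)kz^{k-1}=2/(1-z)^3$ at $z=1/2$.

\smallskip
The two parts and Markov's inequality give, for every pair of copies and every $t\geq1$,
$$
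\Prob{\tc>t}\leq\frac{16}{n}+\Prob{T>t}\leq\frac{16}{n}+\frac{1+e^\beta+C_n}{t}.
$$
For $n\geq128$ and $t\geq8(1+e^\beta+C_n)$ this is at most $1/4$, and Theorem~\ref{thm:coupling} applies.
\end{proof}

\begin{lemma}[after~\cite{afppp}]\label{lem:large}
For all $n\geq2$ and $\beta\geq0$ we have $\tm\leq\lceil4\cdot2^nC_n\rceil$.
\end{lemma}
\begin{proof}
Divide time into \emph{rounds}, each of which ends as soon as every player has been selected in it. The rounds are independent and identically distributed, with expected length $C_n$. With probability $2^{-n}$, the last coin of every player in a round is $0$. In that case, by rule~(c), all copies end the round at $\zero$. Wald's identity gives $\Expec{\tc}\leq2^nC_n$.
\end{proof}

This completes the proof of~(\ref{eq:old}).

\section{Tight bounds for the OR game}\label{sec:tight}
The same coupling determines the order of the mixing time. The lower bound $\Omega(\min\{e^\beta,2^n\})$ is due to~\cite{afpp}, where it is derived from the bottleneck ratio. We include a direct proof.

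\begin{theorem}[Order of the mixing time]\label{thm:tight}
For all $n\geq2$ and $\beta\geq0$, the logit dynamics for the OR game satisfies $\tm=\Theta(n\log n+\min\{e^\beta,2^n\})$, with absolute constants.
\end{theorem}
\begin{proof}
Let $W_t$ be the lazy random walk that starts at $\one$ and sets entry $I_t$ to $B_t$ at step $t$. Let $X_t$ be the copy of the logit dynamics that starts at $\one$.

\smallskip\noindent\underline{Lower bound.}
By rule~(b), we have $X_t=W_t\neq\zero$ before the first step $s$ for which $W_{s-1}$ vanishes outside $I_s$. For each $s$ this event has probability at most $2^{1-n}$, because it requires the last coins of $n-1$ players to be $0$. Hence $P^t(\one,\zero)\leq t2^{1-n}$. On the other hand, $P^t(\zero,\zero)\geq(1-p)^t\geq1-tp$. At $t=\tm$ these two probabilities differ by at most $1/2$, so
$$
\tm\geq\frac1{2(p+2^{1-n})}\geq\frac16\min\{e^\beta,2^n\}.
$$

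For the bound $\Omega(n\log n)$ we may take $n$ large. Let $t=\lfloor\frac14n\log n\rfloor$ and let $R$ count the players not selected by time $t$. Then $\Expec{R}=n(1-1/n)^t\sim n^{3/4}$. The variance of $R$ is at most $\Expec{R}$, because $1-2/n\leq(1-1/n)^2$ makes its indicators negatively correlated. By Chebyshev's inequality, $R\geq4n^{2/3}$ with probability $1-o(1)$. On this event some player has played $1$ throughout without being selected, so $X_t=W_t$.

Given the selected players, $|W_t|$ has mean $(n+R)/2$ and variance at most $n/4$. Hence $X_t$ lies in $F=\{\x:|\x|\geq n/2+n^{2/3}\}$ with probability $1-o(1)$. By detailed balance, $\pi(\x)=1/(e^\beta+2^n-1)\leq2^{-n}$ for $\x\neq\zero$. So $\pi(F)$ is at most the uniform measure of $F$, which is $o(1)$. None of these error terms depends on $\beta$, and thus $\tm>t$ for large $n$.

\smallskip\noindent\underline{Upper bound.}
In view of Theorem~\ref{thm:or}, it is enough to show $\tm=\OO(2^n)$. By rule~(c), every copy is coordinatewise at most $W_t$, so all copies have met when $W$ visits $\zero$.

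Let an \emph{attempt} consist of one round, as in Lemma~\ref{lem:large}, followed by $2^n$ more steps. Wherever $W$ begins the attempt, it is uniform at the end of the round and after each later step. So the number $N$ of its visits to $\zero$ in the last $2^n$ steps has mean $1$.

A walk started at $\zero$ is at $\zero$ with probability $2^{-k}$, given that $k$ distinct players have been selected. By~(\ref{eq:wait}), its expected number of visits to $\zero$ at times $0,\dots,2^n-1$ is at most
$$
\sum_{k=0}^{n-1}(k+1)2^{-k}+2^n\cdot2^{-n}\leq5 .
$$
The strong Markov property at the first visit now gives $1=\Expec{N}\leq5\,\Prob{N\geq1}$. Thus, whatever the past, an attempt reaches $\zero$ with probability at least $1/5$ and has expected length $C_n+2^n$. It follows that $\Expec{\tc}\leq5(C_n+2^n)=\OO(2^n)$.
\end{proof}

\section{The XOR game}\label{sec:xor}
In the XOR game every player has utility $-1$ when $|\x|$ is odd and utility $0$ when $|\x|$ is even. The analysis in~\cite{afpp} selects the same player in both copies, and then their distance can increase. If the copies may select different players, as in~\cite{aldous}, it never has to increase after the first step.

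\begin{theorem}[Upper bound on mixing time]\label{thm:xor}
For all $n\geq2$ and $\beta\geq0$, the logit dynamics for the XOR game satisfies $\tm=\OO(e^\beta n\log n)$, with an absolute constant.
\end{theorem}
\begin{proof}
Whatever the current profile and the selected player, the next profile is odd with probability $p$. So a step can be performed as follows: draw the next parity and, if it differs from the current one, flip the strategy of a uniformly random player.

Let two copies draw the same parity at every step, and let them use the same player in the first step. From then on they have equal parity. Hence they flip at the same steps, and the set $D$ of players on which they disagree has even size. Before each later step, split $D$ into pairs by a fixed rule. If the first copy flips a player outside $D$, the second flips the same player. If the first copy flips a player in $D$, the second flips her partner. This correspondence is a permutation of $[n]$, so the second copy also flips a uniformly random player.

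A flip outside $D$ leaves $D$ unchanged, and a flip in $D$ removes a pair from it. At each step a flip takes place with probability at least $\min\{p,1-p\}=p$. So when $|D|=2\ell$, a pair is removed with probability at least $2\ell p/n$, and
$$
\Expec{\tc}\leq1+\sum_{\ell=1}^{\lfloor n/2\rfloor}\frac{n}{2\ell p}\leq1+\frac{(1+e^\beta)\,C_n}{2}.
$$
Theorem~\ref{thm:coupling} and Markov's inequality complete the proof.
\end{proof}

\section{Conclusions and open problems}\label{sec:concl}
The mixing time for the OR game is governed by three waiting times. It takes about $n\log n$ steps to select every player, about $e^\beta$ steps to force a common $1$, and about $2^n$ steps to force the profile $\zero$. The copies coalesce after the first of these and the shorter of the other two, and up to a constant factor the chain does not mix sooner.

Our argument uses the fact that a single player can make all the others indifferent. It is natural to ask how it extends to threshold games, in which several players are needed for this. For the XOR game we have proved only an upper bound, which is a factor of order $n\log n$ above the lower bound $\Omega(e^\beta)$ of~\cite{afpp}.

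\end{document}
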